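\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\begin{document}

\title{Minimal depth for ReLU network approximation on a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse ReLU networks approximate $\beta$-H\"older functions on an $m$-dimensional manifold up to error $\eps$ with about $\eps^{-m/\beta}$ non-zero parameters. We ask how many hidden layers this requires, and whether more are needed if the parameters are bounded by one. Both answers depend on the embedding. Let $q$ be the lowest order at which its partial derivatives become linearly dependent. If $q$ is constant on the manifold and $\beta\geq2$, the minimal depth is within two layers of $2\lceil\beta/(qm)\rceil+1$, with or without the parameter bound. For analytic closed curves we obtain the same precision without any assumption on $q$. The parameter bound can then cost additional layers, and their number is determined by the inflection points. On $x^6+y^6=1$, for instance, it raises the minimal depth from $2\beta/3+O(1)$ to $4\beta/5+O(1)$.
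\end{abstract}

\section{Introduction}

Consider a regression problem whose inputs lie on a compact $m$-dimensional manifold $\mM\subset\R^d$ and whose regression function has H\"older smoothness $\beta$. Schmidt-Hieber \cite{SH19} proved that a ReLU network with $O(\eps^{-m/\beta}\log(1/\eps))$ non-zero parameters approximates such a function on $\mM$ up to error $\eps$. This network has depth of order $\log(1/\eps)$. A distinctive feature of the result is that all parameters lie in $[-1,1]$. In this article we ask how deep a network with this parameter count has to be, and whether the restriction to $[-1,1]$ makes a difference.

The construction in \cite{SH19} spends its first layers on undoing the embedding, so that curvature appears only as a cost. But curvature can also help. A ReLU network is piecewise affine. On a line segment of length $h$, affine functions approximate a smooth function up to an error $h^2$. On a circular arc they span $1,\cos t,\sin t$, and the error is $h^3$. In general it is $h^q$, where $q$ is the lowest order at which the partial derivatives of the embedding are linearly dependent.

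We show that this gain is obtained anew in every pair of hidden layers. If $q$ is constant on $\mM$, the minimal depth differs by at most two from
\begin{align}\label{eq.law}
2\Big\lceil\frac{\beta}{qm}\Big\rceil+1 .
\end{align}
The upper bound uses parameters in $[-1,1]$, and the lower bound allows arbitrary parameters. For a generic embedding, $q$ grows like $d^{1/m}$. Hence a large ambient dimension reduces the required depth, and for every $\beta$ five hidden layers suffice once $d$ is large enough.

At points where $q$ drops, bounded and unbounded parameters behave differently. Near such a point, the best affine approximations have large coefficients. A network with bounded parameters has to spend layers to generate them. We resolve this trade-off for all analytic closed curves. For a curve spanning $\R^d$ and arbitrary parameters, \eqref{eq.law} holds with $q=d+1$, regardless of inflection points. For bounded parameters it holds with an explicit rational number in place of $q$. As $\beta\to\infty$, the ratio of the two depths can have a limit arbitrarily close to $(d+1)/2$.

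On the cube, Yarotsky \cite{Y17} and Safran and Shamir \cite{SS17} showed that a fixed depth limits the approximation rate; see also \cite{LWWZ26}. Petersen and Voigtlaender \cite{PV18} proved that the optimal $L^p$-rate requires depth of order $\beta/m$. They attain it with depth of order $(1+\beta/m)\log(2+\beta)$ and polynomially growing weights. Approximation on manifolds and on sets of small Minkowski dimension is studied in \cite{SCC18,CJLZ22,NI20,KLR23,NL26}. In particular, \cite{NI20,NL26} allow a depth that does not depend on $\eps$, with growing weights. Nagler \cite{N26} recently obtained rates on the cube with parameters bounded by one, which are sharp including logarithmic factors. The depth in \cite{NL26,N26} is specified up to a factor depending on the smoothness and the dimension. Our subject is this factor, and we do not optimize logarithms. We are not aware of earlier work that determines the minimal depth from the embedding, or that separates bounded from unbounded parameters in this respect.

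Several ingredients of our proofs are known. Composing sawtooth functions goes back to Telgarsky \cite{T16}, and multiplication through binary digits to \cite{LS17,SS17}. Shifted grids are used for uniform approximation in \cite{LSYZ21}. Gribonval et al.\ \cite{GKNV22} showed that a network with $s$ weights and $L$ hidden layers has $O(s^{\lceil L/2\rceil})$ pieces along a line and that sawtooth functions attain this order. Our rank condition is that of higher order free maps \cite{F65,G86}. On curves, the local error $h^q$ is familiar from Tchebycheffian splines \cite{S07}.

Section \ref{sec.nets} introduces the network classes. Section \ref{sec.main} defines the order of a manifold and states the depth bounds. Section \ref{sec.stat} applies them to regression, and Section \ref{sec.proofs} contains the longer proofs.

{\it Notation:} For vectors, $|\cdot|$ is the maximum norm, and for multi-indices it is the sum of the entries. The norm $\|f\|_{C^\beta}$ is the sum of the sup-norms of all derivatives of order less than $\beta$ and of the H\"older constants, with exponent $\beta+1-\lceil\beta\rceil$, of the derivatives of order $\lceil\beta\rceil-1$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\mM$, $\beta$ and the depth. They do not depend on the accuracy or on the target function.

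\section{Sparse feedforward networks}\label{sec.nets}

Let $\sigma(t)=\max(t,0)$ act componentwise. As in \cite{SH19}, a network with $L$ hidden layers is a function
\[
g(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_0x-\mathbf v_1)\cdots-\mathbf v_L\big),\qquad x\in\R^d,
\]
with real output. Its parameters are the entries of the weight matrices $W_l$ and the shift vectors $\mathbf v_l$. Its \emph{size} is the number of non-zero parameters. We write $\mF_\infty(L,s)$ for the networks of size at most $s$, and $\mF_1(L,s)$ for those among them whose parameters lie in $[-1,1]$. The widths are not restricted, but they can always be taken to be at most $s$.

We call networks \emph{moderate} if their parameters are $O(1)$. A real quantity is \emph{available in layer $l$} if it is an affine combination of $O(1)$ units of that layer with coefficients $O(1)$. The input is layer $0$. We use three rules.

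\begin{itemize}
\item[(R1)] Because $t=\sigma(t)-\sigma(-t)$, an available quantity can be passed to the next layer with $O(1)$ parameters. The output of a network with $l$ hidden layers can be made available in layer $l+1$, increasing the size by a constant factor. Networks can be run in parallel and added.
\item[(R2)] A moderate network of size $s$ belongs to $\mF_1(L,O(s))$. Indeed, let the integer $A$ bound its parameters. Divide each $W_l$ by $A$ and each $\mathbf v_l$ by $A^l$, and add $A^{L+1}$ copies of the result.
\item[(R3)] If all quantities fed into a network and all its shifts are multiplied by $\lambda\in(0,1]$, then its output is multiplied by $\lambda$.
\end{itemize}

\section{Minimal depth on a manifold}\label{sec.main}

Throughout, $\beta\geq2$, and $\mM\subset\R^d$ is a compact $C^\infty$ submanifold without boundary of dimension $m\geq1$. For $B\in\{1,\infty\}$, let $S_B(\eps,L)$ be the smallest $s$ such that every $f:\R^d\to\R$ with $\|f\|_{C^\beta}\leq1$ satisfies $\|f-g\|_{L^\infty(\mM)}\leq\eps$ for some $g\in\mF_B(L,s)$. The \emph{minimal depth} is
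\[
L_B^*:=\min\big\{L\geq1:\ S_B(\eps,L)\leq\eps^{-m/\beta+o(1)}\text{ as }\eps\to0\big\}.
\]

{\bf The order of a manifold:} The $k$-jet of a function at a point is the collection of its derivatives up to order $k$ in a local parametrization.

\begin{defi}
Let $\phi$ be a local parametrization of $\mM$ with $\phi(0)=x$. The \emph{order} $q(x)$ is the smallest $k$ such that the vectors $\partial^\alpha\phi(0)$, $1\leq|\alpha|\leq k$, are linearly dependent.
\end{defi}

Equivalently, $q(x)$ is the smallest $k$ such that the affine functions of $\R^d$, restricted to $\mM$, fail to attain every $k$-jet at $x$. So the order does not depend on $\phi$, and it is at least two.

Spheres $S^m\subset\R^{m+1}$ with $m\geq2$ have order two. So do products of manifolds, since a mixed second derivative vanishes. The curves $N^{-1/2}(j^{-1}\cos jt,\,j^{-1}\sin jt)_{j\leq N}$ are all isometric to the unit circle and have order $2N+1$. For an example from imaging, take a bivariate trigonometric polynomial whose Fourier coefficients are non-zero exactly for the frequencies $|k|\leq N$. Sample its translates on a regular grid of $d=(2N+1)^2$ pixels. These images form a torus, on which the affine functions are the trigonometric polynomials of degree at most $N$ in each variable. Its order is therefore $2N+1=\sqrt d$.

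To describe generic embeddings, put $N_k=\binom{m+k}{m}-1$. If $d<N_{k+1}$, then $q(x)\leq k+1$ everywhere. If $d\geq N_k+m$, then $q(x)\geq k+1$ everywhere for an open and dense set of embeddings. This is the standard consequence of Thom's transversality theorem \cite{F65,G86}, as the $d\times N_k$ matrices of deficient rank have codimension $d-N_k+1>m$. For $N_k+m\leq d<N_{k+1}$, a generic embedding thus has constant order $k+1$.

{\bf Idea of the construction:} Let $u$ be local coordinates that are affine in $x$, and let $v$ be $u$ rounded to precision $h$. We approximate $f(x)$ by $a(v)^\top(1,x)$, the affine function that osculates at $v$ a local polynomial approximation of $f$. The coefficient vector $a$ can be taken to be a polynomial on each cell of a grid of mesh $\eps^{1/\beta}$. The approximation is then polynomial in the binary digits of $u$ and affine in $x$. A ReLU network can evaluate such an expression exactly. Extracting the digits takes $2J$ layers and about $h^{-1/J}$ parameters, and the rest takes three layers.

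The main difficulty is that digits are discontinuous, so that the network must switch between shifted grids. With bounded parameters, the signal indicating a usable grid has amplitude only $h$. It can therefore control only a correction of size $h$. We apply this correction to a rough approximation of $f$, which is computed in parallel with two layers fewer.

{\bf Main depth bounds:}

\begin{thm}\label{thm.upper}
Let $q\geq2$ and $J\geq1$ be integers, and suppose that $q(x)\geq q$ on $\mM$. Then, for $0<\eps\leq1/2$,
\[
S_1(\eps,2J+3)\lesssim\eps^{-m/\beta}+\eps^{-1/(qJ)}\log(1/\eps).
\]
\end{thm}

One can always take $q=2$. For $J>\beta/(qm)$, the theorem removes the factor $\log(1/\eps)$ from both the size and the depth in \cite{SH19} and keeps the parameter bound.

\begin{thm}\label{thm.lower}
Suppose that $q(x)\leq q$ on a non-empty open subset of $\mM$. Then there is a polynomial $f$ with the following property. For every $L$ there is $c>0$ such that, for all $s\geq1$ and $g\in\mF_\infty(L,s)$,
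\[
\operatorname{vol}\big\{x\in\mM:\ |f(x)-g(x)|\geq c\,s^{-q\lceil L/2\rceil}\big\}\geq c .
\]
\end{thm}

\begin{thm}\label{thm.depth}
Suppose that $q:=\min_{x}q(x)$ is attained on a non-empty open subset of $\mM$, as is the case if the order is constant. Then
\[
2\Big\lceil\frac\beta{qm}\Big\rceil-1\ \leq\ L_\infty^*\ \leq\ L_1^*\ \leq\ 2\Big\lceil\frac\beta{qm}\Big\rceil+3 .
\]
\end{thm}

\begin{proof}
Let $J=\lceil\beta/(qm)\rceil$. The upper bound is Theorem \ref{thm.upper}. If $f$ is a polynomial and $A$ a large integer, then $f/A$ agrees on $\mM$ with a function of H\"older norm at most one. Also $A\cdot\mF_B(L,s)\subset\mF_B(L,As)$. So Theorem \ref{thm.lower} gives $S_\infty(\eps,L)\gtrsim\eps^{-1/(q\lceil L/2\rceil)}$ for small $\eps$. If $L\leq2J-2$, then $1/(q\lceil L/2\rceil)>m/\beta$.
\end{proof}

For example, let $\beta=58$. On the torus of translates of a $29\times29$ image described above, five hidden layers suffice. On the torus $S^1\times S^1\subset\R^4$, at least $29$ are necessary.

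{\bf Inflection points and the parameter bound:} Let now $\mM$ be a connected closed curve. Let $V$ be the space of affine functions restricted to $\mM$. Its dimension is $r+1$, where $r$ is the dimension of the affine hull of $\mM$. We say that $\mM$ has \emph{finite type} if no non-zero element of $V$ vanishes to infinite order at a point. Every analytic curve has finite type. The orders of vanishing at $x$ of the non-zero elements of $V$ then form a sequence
\[
0=n_0(x)<1=n_1(x)<n_2(x)<\dots<n_r(x),
\]
and $q(x)$ is the smallest positive integer missing from it. We call $x$ an \emph{inflection point} if $q(x)\leq r$. There are finitely many such points. Define
\begin{align}\label{eq.kappa}
\kappa_\infty:=r+1,\qquad
\kappa_1:=\min\Big\{r+1,\ \min_{x\in\mM}\ \min_{q(x)\leq k\leq r}\Big(k+\frac{q(x)}{n_k(x)-q(x)}\Big)\Big\},
\end{align}
where an empty minimum is infinite.

\begin{thm}\label{thm.curves}
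Let $\mM$ be a connected closed curve of finite type and $B\in\{1,\infty\}$. For all $J,L\geq1$ and all small $\eps$,
\begin{align*}
S_B(\eps,2J+3)&\lesssim\big(\eps^{-1/\beta}+\eps^{-1/(\kappa_BJ)}\big)\log^3(1/\eps),\\
S_B(\eps,L)&\gtrsim\eps^{-1/(\kappa_B\lceil L/2\rceil)}.
\end{align*}
Consequently, $2\lceil\beta/\kappa_B\rceil-1\leq L_B^*\leq2\lceil\beta/\kappa_B\rceil+3$.
\end{thm}

For even $p\geq4$, the curve $x^p+y^p=1$ has four inflection points, each with sequence $(0,1,p)$. Hence $\kappa_\infty=3$ and $\kappa_1=2+2/(p-2)$. For $p=4$ the parameter bound costs at most four layers. For $p=6$ it costs $2\beta/15+O(1)$ layers. If we map the curve into $\R^d$ by $(x,y,(1-y)^2,\dots,(1-y)^{d-1})$, then $\kappa_\infty=d+1$, while $2<\kappa_1\leq2+2/(p-2)$. This gives the ratio mentioned in the introduction.

\begin{rem}
The proof of Theorem \ref{thm.lower} is local and applies to any piece of a submanifold of $\mM$ of positive dimension. If $\mM$ contains a line segment, the conclusion of Theorem \ref{thm.depth} therefore holds with $q=2$. It also holds for $[0,1]^m$, which is a flat piece of a closed manifold. The minimal depth on the cube is thus $\beta/m+O(1)$.
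\end{rem}

\begin{rem}
We do not locate $L_B^*$ within the range of five values. If $m\geq2$ and the minimal order is attained only on a nowhere dense set, then Theorems \ref{thm.upper} and \ref{thm.lower} apply with different values of $q$, and we do not know the analogue of \eqref{eq.kappa}. The constants in the upper bounds deteriorate when the derivatives of the embedding are nearly dependent.
\end{rem}

\section{Statistical risk bounds}\label{sec.stat}

Let $\mM\subset[0,1]^d$. We observe $n$ i.i.d.\ pairs $(X_i,Y_i)$, where $X_i\in\mM$ and $Y_i-f_0(X_i)$ is standard normal and independent of $X_i$. Assume $\|f_0\|_{C^\beta}\leq1$. The prediction risk is $R(\widehat f,f_0)=E(\widehat f(X)-f_0(X))^2$, with $X$ an independent copy of $X_1$. Write $\overline{\mF}_B(L,s)$ for the functions in $\mF_B(L,s)$ clipped to $[-1,1]$, and let $\widehat f_n$ be a least squares estimator over $\overline{\mF}_1(L,s)$. Clipping does not increase covering numbers. For fixed $L$ and $n,s\geq2$, Lemmas 4 and 5 of \cite{SH20} therefore give, as in (4.3) of \cite{SH19},
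\begin{align}\label{eq.oracle}
R(\widehat f_n,f_0)\lesssim\inf_{g\in\mF_1(L,s)}\|g-f_0\|_{L^\infty(\mM)}^2+\frac{s\log(ns)}{n}.
\end{align}

\begin{thm}
Let $\mM$ and $q$ be as in Theorem \ref{thm.depth}, and fix $L$.
\begin{itemize}
\item[(i)] If $L\geq2J+3$ for an integer $J>\beta/(qm)$ and $s\asymp(n/\log n)^{m/(2\beta+m)}$, then $R(\widehat f_n,f_0)\lesssim(\log n/n)^{2\beta/(2\beta+m)}$.
\item[(ii)] If the design has a density on $\mM$ that is bounded away from zero, there is $f_0$ such that every estimator with values in $\overline{\mF}_\infty(L,s)$ has risk $\gtrsim s^{-2q\lceil L/2\rceil}$. For $s$ as in (i) and $\lceil L/2\rceil<\beta/(qm)$, this exceeds the rate in (i) by a power of $n$.
\end{itemize}
\end{thm}

\begin{proof}
In (i), the infimum in \eqref{eq.oracle} is $O(s^{-2\beta/m})$ by Theorem \ref{thm.upper}. For (ii), let $f_0$ agree on $\mM$ with a small multiple of the polynomial in Theorem \ref{thm.lower}, so that $|f_0|\leq1/2$. After clipping $g$, the error at any point is still at least $\min(|g-f_0|,1/2)$.
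\end{proof}

\section{Proofs}\label{sec.proofs}

Write $Q=[1/4,3/4]^m$ and $T_i(t)=\operatorname{dist}(t,2^{-i}\Z)$.

\begin{lem}\label{lem.saw}
Let $J,\ell\geq1$ be integers, let $h=2^{-J\ell}$, and let $t$ be available in layer $0$. A moderate network of size $O(2^\ell)$ can
\begin{itemize}
\item[(a)] make $At$ available in layer $2J$, for any given $0\leq A\leq1/h$;
\item[(b)] provide a unit in layer $2J$ that equals $2^{-i}h^{-1}\sigma(\pm(T_i(t)-\gamma))$ whenever $|t|\leq1$, for any given sign, integer $0\leq i\leq J\ell$ and $\gamma\in[0,1]$.
\end{itemize}
\end{lem}

\begin{proof}
Group the layers into $J$ pairs. A pair computes $A\sigma(t)$ with $O(1+A)$ parameters, by making $\lceil A\rceil$ copies of $\sigma(t)$ and summing them in one unit with weights $A/\lceil A\rceil$. Applying this $J$ times to $t$ and to $-t$ gives (a).

Similarly, let $\psi$ be a $1$-Lipschitz function with values in $[0,1]$ and $N$ linear pieces on a subinterval of $[-1,1]$. It is a combination of $O(N)$ ReLU units with bounded parameters. So a pair of layers computes $A\psi$ on that interval with $O((1+A)N)$ parameters.

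For (b), choose $0\leq j<J$ with $j\ell\leq i\leq(j+1)\ell$, and use that $T_k\circ T_{k'}=T_k$ for $k'\leq k$. The first $j$ pairs compute $T_\ell(t),\dots,T_{j\ell}(t)$. Each applies a function with $O(2^\ell)$ pieces on the range of its input. The next pair applies $\sigma(\pm(T_i-\gamma))$, which has $O(2^{i-j\ell})$ pieces on the range of its input, and multiplies by $2^{(j+1)\ell-i}$. Each remaining pair multiplies by $2^\ell$.
\end{proof}

\begin{lem}\label{lem.shallow}
Let $F:\R^m\to\R$ be supported in $Q$ with $\|F\|_{C^\beta}\lesssim1$, and let $0<\delta\leq1$. Then $F$ is approximated on $Q$ up to error $\delta$ by a moderate network with one hidden layer and size $O(\delta^{-2m/\beta}+\delta^{-1})$.
\end{lem}

\begin{proof}
If a function on $[-1,1]$ has $C^2$-norm $A\lesssim1$, its linear interpolant on $N$ equal intervals has error $O(AN^{-2})$ and is a moderate network with one hidden layer and size $O(N)$. This settles $m=1$.

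Let $m\geq2$ and extend $F$ periodically from $[0,1]^m$. Choose $n\asymp\delta^{-1/\beta}$ such that, by Jackson's theorem, a de la Vall\'ee Poussin mean
\[
\sum_{|k|\leq2n}c_k\cos(2\pi k^\top u+\vartheta_k),\qquad |c_k|\leq|\widehat F(k)|\lesssim(1+|k|)^{-\beta},
\]
is within $\delta/2$ of $F$. The $k$-th term is a function of $k^\top u/(m(1+|k|))\in[-1,1]$ with $C^2$-norm $\lesssim|c_k|(1+|k|)^2\lesssim1$. The sum $A$ of these norms is $O(n^{m+2-\beta})$ if $\beta<m+2$. If $\beta\geq m+2$, it is $O(1)$ by the Cauchy--Schwarz inequality and Parseval's identity. Interpolating each term on $N\asymp1+(A/\delta)^{1/2}$ intervals gives total error at most $\delta$. Since $m\geq2$, the size is of order
\[
n^mN\lesssim n^{3m/2+1}+n^{m+\beta/2}\lesssim n^{2m}+n^\beta.\qedhere
\]
\end{proof}

The next lemma replaces multiplication by a partition of unity. It needs one hidden layer and causes no additional error.

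\begin{lem}\label{lem.glue}
Let $f,\Lambda_0,Y_\nu\in\R$ and $w_\nu\geq0$, where $\nu$ runs through disjoint finite classes $I_1,\dots,I_N$. Assume that each class contains at most one $\nu$ with $w_\nu>0$, and put $\Lambda_c=\Lambda_{c-1}+\sum_{\nu\in I_c}w_\nu$. If $\Lambda_0\leq f\leq\Lambda_N$, and $|Y_\nu-f|\leq\eps$ whenever $w_\nu>0$, then
\begin{align}\label{eq.glue}
g:=\Lambda_0+\sum_{c=1}^N\sum_{\nu\in I_c}\big[\sigma(Y_\nu-\Lambda_{c-1})-\sigma(Y_\nu-\Lambda_{c-1}-w_\nu)\big]
\end{align}
satisfies $|g-f|\leq\eps$.
\end{lem}

\begin{proof}
Terms with $w_\nu=0$ vanish, and the others are non-decreasing in $Y_\nu$. If all $Y_\nu$ are replaced by $t$, then \eqref{eq.glue} telescopes to the projection of $t$ onto $[\Lambda_0,\Lambda_N]$. Take $t=f\pm\eps$.
\end{proof}

We now formulate the local approximation problem. Let $u:\mM\to\R^m$, $y:\mM\to\R^k$, $\omega:\mM\to[0,1]$ and $f:\mM\to\R$. Let $F:\R^m\to\R$ be supported in $Q$ with $\|F\|_{C^\beta}\leq K$. For integers $q\geq2$ and $D\geq 0$, consider the following conditions.
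\begin{itemize}
\item[(P1)] Where $\omega<1$, we have $f=0$. Where $\omega>0$, we have $u\in Q$, $|y|\leq K$ and $f=F(u)$.
\item[(P2)] For every $\xi\in Q$ there is a polynomial map $a_\xi:\R^m\to\R^k$ of degree at most $D$, with coefficients bounded by $K$, such that where $\omega>0$,
\[
|f-a_\xi(v)^\top y|\leq K\big(|u-\xi|^\beta+|u-v|^q\big)\quad\text{for all }v\in[0,1]^m .
\]
\end{itemize}

\begin{lem}\label{lem.jets}
Assume (P1), and let $y=\Phi(u)$ where $\omega>0$, for a smooth $\Phi:[0,1]^m\to\R^k$. Then (P2) holds with $D=\lceil\beta\rceil+q$ and a larger $K$ in each of the following cases.
\begin{itemize}
\item[(a)] $F$ is smooth, and there is a smooth $a:[0,1]^m\to\R^k$ with
\begin{align}\label{eq.jet}
a(v)^\top\partial^\alpha\Phi(v)=\partial^\alpha F(v)\quad\text{for all }|\alpha|<q,\ v\in[0,1]^m .
\end{align}
\item[(b)] The vectors $\partial^\alpha\Phi(v)$, $|\alpha|<q$, are linearly independent for every $v\in[0,1]^m$.
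\end{itemize}
In (b), the new constant depends on $F$ and $\Phi$ only through $K$, bounds on finitely many derivatives of $\Phi$, and a lower bound on the Gram determinant of these vectors.
\end{lem}

\begin{proof}
In (a), Taylor's theorem gives $|F(u)-a(v)^\top\Phi(u)|\lesssim|u-v|^q$. If $a_\xi$ is the Taylor polynomial of $a$ at $\xi$ of degree $D$, then $|a(v)-a_\xi(v)|\lesssim|v-\xi|^D\lesssim|u-\xi|^\beta+|u-v|^q$.

In (b), first replace $F$ by its Taylor polynomial at $\xi$ of degree $\lceil\beta\rceil-1$. This has bounded coefficients, and the error is $O(|u-\xi|^\beta)$. For this polynomial, the solution of \eqref{eq.jet} of least Euclidean norm is smooth, with derivative bounds that are uniform in $\xi$. Now argue as in (a).
\end{proof}

\begin{lem}\label{lem.core}
Assume (P1) and (P2), and let $J\geq1$ and $0<\eps\leq1$. There is a moderate network with $2J+3$ hidden layers and size
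\[
O\big(\eps^{-m/\beta}+\eps^{-1/(qJ)}\log(2/\eps)\big)
\]
which, given $u$ in layer $0$, $\omega$ in layer $2$ and $y$ in layer $2J$, approximates $f$ on $\mM$ up to error $\eps$. The constants depend only on $m,\beta,q,J,k,D,K$.
\end{lem}

\begin{proof}
We use induction on $J$. Let $h=2^{-J\ell}\leq1/4$, and let $H\leq1/4$ be a power of two. Choose both as large as possible subject to $Kh^q\leq\eps/2$ and $KH^\beta\leq\eps/2$. Put $\delta=\min(h,H)/8$. Since $q,\beta\geq2$, we have $\delta\gtrsim\eps^{1/2}$. We need a network of size
\begin{align}\label{eq.budget}
O\big(H^{-m}+h^{-1/J}\log(1/h)\big).
\end{align}

{\it Part (I): A rough approximation.} We construct a moderate network $G$ with $2J+1$ hidden layers, size \eqref{eq.budget} and $|G-f|\leq\delta/2$ on $\mM$.

If $J=1$, let $G_0(u)$ be the network from Lemma \ref{lem.shallow} for accuracy $\delta/2$. Its size is $O(\eps^{-m/\beta}+h^{-1}+H^{-1})$, and it can be made available in layer $2$. Let
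\[
G=\sigma(G_0+K\omega)-\sigma(G_0-K\omega)-K\omega
\]
be the projection of $G_0$ onto $[-K\omega,K\omega]$. By (P1), this interval contains $f$. Hence $G=f=0$ where $\omega=0$, and $|G-f|\leq|G_0(u)-F(u)|\leq\delta/2$ elsewhere.

If $J\geq2$, we use that (P2) also holds for $(1,u)$ in place of $y$ and $2$ in place of $q$, by Lemma \ref{lem.jets}(b). The induction hypothesis gives $G$ of size $O(\delta^{-m/\beta}+\delta^{-1/(2J-2)}\log(1/\delta))$. This is within \eqref{eq.budget}, because $1/(2J-2)\leq1/J\leq1/2$.

{\it Part (II): Digits and polynomials.} For $1\leq i\leq J\ell$, let $b_i(t)$ be the $i$-th binary digit of $t\in[0,1)$, and put
\[
e_i(t)=2^{1-i}h^{-1}\sigma\big(T_{i-1}(t-3\cdot2^{-i-1})-2^{-i-1}\big).
\]
The factor $\sigma(\cdots)$ is the distance from $t$ to $[2^{-i},2^{1-i}]+2^{1-i}\Z$, and the boundary of this set lies in $h\Z$. So $e_i(t)=0$ if $b_i(t)=1$, whereas $e_i(t)\geq2^{-i}/4$ if $b_i(t)=0$ and $T_{J\ell}(t)\geq h/8$.

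For every shift $\theta\in\{0,h/2\}^m$ and all $i,j$, Lemma \ref{lem.saw} provides units in layer $2J$ which, for $u\in Q$, equal
\[
e_i(u_j+\theta_j)\qquad\text{and}\qquad\chi_{\theta,j}:=\sigma\big(h/4-T_{J\ell}(u_j+\theta_j)\big).
\]
For $u\notin Q$ we only use that these units are non-negative. Their total cost is $O(\ell2^\ell)$, which is within \eqref{eq.budget}.

Call $\theta$ \emph{regular} at a point of $\mM$ if $\omega>0$ and $T_{J\ell}(u_j+\theta_j)\geq h/8$ for all $j$. In that case $v^\theta_j:=\sum_{i\leq J\ell}2^{-i}b_i(u_j+\theta_j)$ defines a point $v^\theta\in[0,1]^m$ with $|v^\theta-u|\leq h$. For $p=|\alpha|\leq D$, the product $(v^\theta)^\alpha y_l$ expands into $O(\ell^D)$ terms of the form
\[
z\prod_{\mu=1}^pb_{i_\mu}(u_{j_\mu}+\theta_{j_\mu}),\qquad z=2^{-(i_1+\dots+i_p)}y_l .
\]
For regular $\theta$, such a term equals
\[
\sigma(z-E)-\sigma(-z-E),\qquad E:=4K\sum_{\mu=1}^pe_{i_\mu}(u_{j_\mu}+\theta_{j_\mu}).
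\]
Indeed, $E=0$ if all the digits are one, and $E\geq|z|$ otherwise. We place these units in layer $2J+1$ and sum them in layer $2J+2$, at a cost of $O(\ell^D)=O(2^\ell)$. There are $O(1)$ sums, one for each $(\theta,\alpha,l)$. For every $\theta$ and every $\xi\in Q\cap H\Z^m$, a linear combination $Y_{\theta,\xi}$ of these sums is available in layer $2J+2$ and satisfies
\begin{align}\label{eq.cand}
Y_{\theta,\xi}=a_\xi(v^\theta)^\top y\qquad\text{whenever $\theta$ is regular.}
\end{align}

{\it Part (III): Selection.} In layer $2J+1$, compute $w_0=1-\omega$ and
\[
w_{\theta,\xi}=\sigma\Big(\delta-(1-\omega)-\sum_{j=1}^m\chi_{\theta,j}-\sum_{j=1}^m\sigma\big(|u_j-\xi_j|-H/2\big)\Big).
\]
Each term of the last sum is a sum of two first-layer units, so the cost is $O(H^{-m})$. Put $Y_0=0$ and $\Lambda_0=G-\delta/2$. We verify the assumptions of Lemma \ref{lem.glue} at every point of $\mM$.

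If $w_0>0$, then $f=0=Y_0$. If $w_{\theta,\xi}>0$, then $\omega>0$ and hence $u\in Q$. It follows that $\theta$ is regular and $|u-\xi|<H$. By \eqref{eq.cand} and (P2), $|Y_{\theta,\xi}-f|\leq K(H^\beta+h^q)\leq\eps$.

Let the index $0$ form its own class, and classify $(\theta,\xi)$ by $\theta$ and by the parities of the coordinates of $\xi/H$. This gives $N=4^m+1$ classes. Different grid points in a class have distance at least $2H$, so each class has at most one positive weight.

The total weight is at least $\delta$. If $\omega=0$, this holds because $w_0=1$. Otherwise $u\in Q$, and some $\xi$ satisfies $|u-\xi|\leq H/2$. Since $T_{J\ell}(t)+T_{J\ell}(t+h/2)=h/2$, some $\theta$ has $\chi_{\theta,j}=0$ for all $j$. Then $w_0+w_{\theta,\xi}=w_0+\sigma(\delta-w_0)\geq\delta$. Together with Part (I), this gives $\Lambda_0\leq f\leq\Lambda_0+\delta\leq\Lambda_N$.

The quantities $\Lambda_0,\dots,\Lambda_N$ and all $w_\nu$ can be made available in layer $2J+2$ within the budget \eqref{eq.budget}. Layer $2J+3$ and the output then compute \eqref{eq.glue} with $O(H^{-m})$ further parameters.
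\end{proof}

{\bf Patches:} Fix $x_0\in\mM$. Let $t(x)\in\R^m$ be the coordinates of the orthogonal projection of $x-x_0$ onto the tangent space at $x_0$. This is an affine function of $x$. For small $r_0$, it maps $\mM\cap\{|x-x_0|<2r_0\}$ diffeomorphically onto a neighborhood of $0$. Denote the inverse by $\phi$, and choose $\rho_0\leq1/2$ such that $\phi$ is defined and $|\phi-x_0|\leq r_0$ on $[-\rho_0,\rho_0]^m$.

Given a cube $\Delta\subset[-\rho_0,\rho_0]^m$ of side $\rho$, let $u$ be obtained from $t$ by the translation and dilation that map $\Delta$ onto $[0,1]^m$. We call $\phi(\Delta)$ a \emph{patch}. Its \emph{core} is the subset where $|u_j-1/2|\leq1/5$ for all $j$. Put
\[
\omega(x)=\sigma\Big(1-\sum_{i=1}^d\sigma\big(|x_i-x_{0,i}|/r_0-1\big)-\sum_{j=1}^m\sigma\big(20|u_j-1/2|-4\big)\Big).
\]
Then $\omega=1$ on the core. If $x\in\mM$ and $\omega(x)>0$, then $x=\phi(t(x))$ and $u\in Q$. So (P1) holds if $f$ is a $C^\beta$ function supported in the core, $F$ is its expression in the coordinates $u$, and $y$ is bounded on the patch. For $0<\lambda\leq\rho$, the vector $\lambda u$ is available in layer $0$, and a moderate network of size $O(1)$ makes $\lambda\omega$ available in layer $2$. The constants in this last statement do not depend on $\Delta$.

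\begin{proof}[Proof of Theorem \ref{thm.upper}]
Cover $\mM$ by the interiors of the cores of finitely many fixed patches, and let $(\tau_j)$ be a subordinate smooth partition of unity. On each patch take $y=(1,x)$. Since $q(x)\geq q$, Lemma \ref{lem.jets}(b) applies to $\tau_jf$. Approximate each $\tau_jf$ by Lemma \ref{lem.core}, add the networks, and apply (R2).
\end{proof}

For the lower bounds, we delete all units from which no path of non-zero weights leads to the output. The \emph{pattern} of a network at $x$ records which of the remaining hidden units are positive. On the set of all inputs with a given pattern, the network agrees with one affine function. The first part of the next lemma extends the count in \cite{GKNV22} from lines to curves.

\begin{lem}\label{lem.count}
Let $\gamma$ be a continuous map from an interval to $\R^d$. Suppose that for every affine $A$, the function $A\circ\gamma$ vanishes identically or has at most $Z$ zeros. For a network in $\mF_\infty(L,s)$, $s\geq1$, the interval can be cut at $C(L,Z)s^{\lceil L/2\rceil}$ or fewer points so that the pattern is constant on each open subinterval. For a network in $\mF_1(L,s)$, the affine function belonging to any pattern has partial derivatives bounded by $s^{\lceil L/2\rceil}$.
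\end{lem}

\begin{proof}
A path that visits $l\leq L$ hidden units and then the output is determined by its odd-numbered edges. There are thus at most $s^{\lceil l/2\rceil}$ such paths. Each partial derivative is a sum of products of weights, indexed by some of these paths with $l=L$. This proves the last claim.

For a hidden unit $\nu$, let $N_\nu$ be the number of subintervals needed to make the states of $\nu$ and of all its ancestors constant. Overlaying the subdivisions for the hidden parents $\mu$ of $\nu$ gives at most $1+\sum_\mu N_\mu$ intervals. On each, the argument of $\nu$ is an affine function of $\gamma$. Hence $N_\nu\leq(Z+1)(1+\sum_\mu N_\mu)$. The number $P_\nu$ of paths of hidden units ending in $\nu$ satisfies $P_\nu=1+\sum_\mu P_\mu$. By induction, $N_\nu\leq(Z+1)^LP_\nu$. Finally, the sum of $P_\nu$ over the last hidden layer is at most $Ls^{\lceil L/2\rceil}$.
\end{proof}

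\begin{lem}\label{lem.regular}
Let $E$ be a finite-dimensional space of smooth functions on a non-empty open set $U\subset\R^m$, and let $R\geq\dim E$ be an integer. There is a closed cube $\Delta\subset U$ such that
\begin{itemize}
\item[(a)] on each axis-parallel segment in $\Delta$, every $e\in E$ vanishes identically or has at most $R$ zeros;
\item[(b)] $\max_{|\alpha|\leq R+1}\|\partial^\alpha e\|_{L^\infty(\Delta)}\lesssim\max_{|\alpha|\leq R}|\partial^\alpha e(t)|$, uniformly in $e\in E$ and $t\in\Delta$.
\end{itemize}
\end{lem}

\begin{proof}
Let the components of $\Psi$ form a basis of $E$. For $0\leq k\leq R+1$, consider the ranks of $\{\partial^\alpha\Psi:|\alpha|\leq k\}$ and, for each $j$, of $\{\partial_j^i\Psi:i\leq k\}$. These are finitely many bounded, integer-valued, lower semicontinuous functions. So all of them are constant on some cube. In each of these $m+1$ sequences, the ranks for some $k\leq R$ and for $k+1$ coincide. On a smaller cube $\Delta$, the corresponding derivatives of order $k+1$ are then combinations of the lower ones, with smooth coefficients.

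For the first sequence, this means that the $k$-jet of $e\in E$ solves a homogeneous linear differential equation along every segment in $\Delta$. If it vanishes at one point, then $e=0$ on $\Delta$. Now (b) follows from compactness of $\Delta$ and of the unit sphere of $E|_\Delta$.

For the other sequences we get $\partial_j^{k+1}e=\sum_{i\leq k}c_i\partial_j^ie$, with bounded $c_i$ independent of $e$. Suppose $e$ has $k+1$ zeros on a segment of length $l$ in direction $j$. By Rolle's theorem, each $\partial_j^ie$ with $i\leq k$ has a zero there. So the maximum $\mu$ of their absolute values on the segment satisfies $\mu\lesssim l\mu$. If $\Delta$ is small enough, this forces $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Use the coordinates $t$ and the parametrization $\phi$ of a patch on which $q(x)\leq q$. On some open set, the dependent family $\{\partial^\alpha\phi:1\leq|\alpha|\leq q\}$ has constant rank. On a smaller one, there is an operator $P=\sum_{1\leq|\alpha|\leq q}c_\alpha\partial^\alpha$ with smooth coefficients such that $P\phi=0$ and $c_{\alpha_0}=1$ for some $\alpha_0$. Pick $t_0$ in this set, and put $F(t)=(t-t_0)^{\alpha_0}$ and $f(x)=F(t(x))$. Then $PF(t_0)=\alpha_0!$, so $PF\geq1/2$ on a neighborhood $U$ of $t_0$.

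Let $E$ be spanned by $F$, the constants and the components of $\phi$. Take $R\geq\max(q,\dim E)$ and $\Delta\subset U$ as in Lemma \ref{lem.regular}, and put $\Gamma=\{0,\dots,R\}^m$. We claim that, for small $h$ and $t+h\Gamma\subset\Delta$,
\begin{align}\label{eq.stencil}
\max_{t+h\Gamma}|F-A\circ\phi|\gtrsim h^q\qquad\text{uniformly over all affine functions }A .
\end{align}
Let $e=F-A\circ\phi$ and $\mu=\max_{|\alpha|\leq R}h^{|\alpha|}|\partial^\alpha e(t)|$. Since $Pe=PF\geq1/2$, we have $\mu\gtrsim h^q$. By Lemma \ref{lem.regular}(b), the derivatives of $e$ of order $R+1$ are $O(h^{-R}\mu)$. On $t+h\Gamma$, the function $e$ therefore differs by $O(h\mu)$ from its Taylor polynomial of degree $R$ at $t$. Polynomials of degree $R$ are determined by their values on $\Gamma$, so the maximum modulus of this Taylor polynomial on $t+h\Gamma$ is $\gtrsim\mu$. This proves \eqref{eq.stencil}.

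Let $g\in\mF_\infty(L,s)$. By Lemma \ref{lem.regular}(a), Lemma \ref{lem.count} applies to $\phi$ along each axis-parallel segment in $\Delta$. By Fubini's theorem, the set of points from which a step of length $h$ in a given coordinate direction stays in $\Delta$ and changes the pattern has measure $O(hs^{\lceil L/2\rceil})$. The points of $t+h\Gamma$ are connected by $O(1)$ such steps.

Let $\Delta'$ be the concentric cube of half the side length, and take $h=c_0s^{-\lceil L/2\rceil}$ with a small constant $c_0$. Then the pattern is constant on $t+h\Gamma\subset\Delta$ for all $t$ in a subset of $\Delta'$ of at least half its measure. For such $t$, \eqref{eq.stencil} gives $|F-g\circ\phi|\gtrsim h^q$ at some point of $t+h\Gamma$. So this inequality holds on a set of measure at least $\operatorname{vol}(\Delta')/(2(R+1)^m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.curves}]
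Fix $x_0\in\mM$ and write $n_i=n_i(x_0)$ and $q=q(x_0)$. Near $x_0$ we regard functions on $\mM$ as functions of the coordinate $t$. Choose a basis $\psi_0=1,\psi_1,\dots,\psi_r$ of $V$ with $\psi_i(t)=t^{n_i}(1+O(t))$. As $\rho\to0$,
\begin{align}\label{eq.blowup}
y_i(z):=\rho^{-n_i}\psi_i(\rho z)\to z^{n_i}\qquad\text{with all derivatives, uniformly on }1\leq|z|\leq2 .
\end{align}
The Wronskian of distinct powers of $z$ has no zero for $z\neq0$. Hence there is $\rho_1\leq\rho_0/2$ such that the Wronskians of $y_0,\dots,y_{k-1}$, $k\leq r+1$, are bounded away from zero on $1\leq|z|\leq2$, uniformly in $\rho\leq\rho_1$. For $k=r+1$, this shows that a punctured neighborhood of $x_0$ contains no inflection point. By compactness, there are finitely many inflection points.

{\it Part (I): Upper bound.} Cover $\mM$ as in the proof of Theorem \ref{thm.upper}, with patches that have distinct centers and contain no inflection point other than possibly their center. On patches without an inflection point, Lemma \ref{lem.core} applies with order $r+1\geq\kappa_B$. It remains to approximate $\tau f$, where $\tau$ is the cut-off function of the patch centered at an inflection point $x_0$. No other patch contains $x_0$, so $\tau=1$ near $x_0$. If $\beta\leq q$, Lemma \ref{lem.core} with order $q$ gives size $O(\eps^{-1/\beta}\log(1/\eps))$. Assume therefore that $\beta>q$.

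Choose $A\in V$ with bounded coefficients and with the same $(q-1)$-jet as $f$ at $x_0$. For the target $\tau A$, the vector $y=(\psi_0,\dots,\psi_r)$ and order $r+1$, the system \eqref{eq.jet} has a unique solution away from $x_0$. This solution is constant near $x_0$, so it extends smoothly. It also depends linearly on $A$. By Lemma \ref{lem.jets}(a), we can thus apply Lemma \ref{lem.core} to $\tau A$ with order $r+1$.

The remainder $f_1=\tau(f-A)$ has bounded $C^\beta$-norm, and its $(q-1)$-jet at $t=0$ vanishes. Choose a smooth $\zeta\geq0$ supported in $(1.3,1.7)$ with $\sum_\rho\zeta(t/\rho)=1$ for $t>0$, where $\rho$ runs through the integer powers of $4/5$. Then
\[
f_1=f_2+\sum_\pm\sum_{\rho\leq\rho_1}\rho^qf_{\pm,\rho},\qquad f_{\pm,\rho}(t):=\rho^{-q}\zeta(\pm t/\rho)f_1(t).
\]
The function $f_2$ has bounded $C^\beta$-norm and vanishes on a fixed neighborhood of all inflection points. It is handled by finitely many patches of order $r+1$. The function $f_{\pm,\rho}$ is supported in the core of the patch with $\Delta=\pm[\rho,2\rho]$. In the variable $z=t/\rho$, its $C^\beta$-norm is bounded uniformly in $\rho$, because $|f_1^{(j)}(t)|\lesssim|t|^{q-j}$ for $j\leq q$ and $\beta>q$. Omitting the terms with $\rho^q<\eps$ causes an error $O(\eps)$ and leaves $O(\log(1/\eps))$ terms.

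Fix a remaining term, and put $\eta=\eps^{1/\kappa_B}$ and $\eps'=\eps\rho^{-q}\leq1$. If $B=\infty$, let $k=r+1$. If $B=1$, let $k$ be the number of indices $i\in\{0,\dots,r\}$ with $\rho^{q-n_i}\leq1/\eta$. These indices are $0,\dots,k-1$, and $k\geq q$. In both cases,
\begin{align}\label{eq.acc}
\eps'\geq\eta^k .
\end{align}
For $k=r+1$, this follows from $\kappa_B\leq r+1$. For $k\leq r$, we have $B=1$ and $\rho^{n_k-q}<\eta$. Then \eqref{eq.kappa} gives $\eps'\geq\eta^{\kappa_1-q/(n_k-q)}\geq\eta^k$.

Take $y=(\rho^{-n_i}\psi_i)_{i<k}$. By \eqref{eq.blowup} and the Wronskian bound, Lemma \ref{lem.jets}(b) applies with order $k$, uniformly in $\rho$. By Lemma \ref{lem.core} and \eqref{eq.acc}, $f_{\pm,\rho}$ is approximated up to error $\eps'$ by a network of size
\begin{align}\label{eq.piece}
O\big(\eps^{-1/\beta}+\eta^{-1/J}\log(1/\eps)\big).
\end{align}
Apply (R3) with $\lambda=\rho^q\leq\rho$. The resulting network approximates $\rho^qf_{\pm,\rho}$ up to error $\eps$. It has to be given $\lambda u$ and $\lambda\omega$, which cost $O(1)$, and in layer $2J$ the quantities $\rho^{q-n_i}\psi_i$, $i<k$. For $B=\infty$, these cost $O(1)$ as well. For $B=1$, the factors $\rho^{q-n_i}$ are at most $1/\eta$, and Lemma \ref{lem.saw}(a) supplies these quantities with $O(\eta^{-1/J})$ parameters.

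The sum of all the networks has error $O(\eps\log(1/\eps))$, and its size is at most $\log(1/\eps)$ times \eqref{eq.piece}. Replacing $\eps$ by a small multiple of $\eps/\log(1/\eps)$, and using (R2) if $B=1$, proves the upper bound.

{\it Part (II): Lower bound.} Theorem \ref{thm.lower} gives the bound with $r+1$ in place of $\kappa_B$. It remains to consider $B=1$, an inflection point $x_0$, and $q\leq k\leq r$. Let $f(x)=t(x)^q$, $g\in\mF_1(L,s)$ and $N=s^{\lceil L/2\rceil}$. Define $\rho$ by
\[
\rho^{n_k-q}=c_0/N,
\]
with a small constant $c_0$. This also makes $\rho$ small.

Each non-zero element of $V$ has a non-zero derivative of order at most $n_r$ at $t=0$. By compactness of the unit sphere of $V$, there is a fixed interval around $0$ on which each such element has a derivative of order at most $n_r$ without zeros. By Rolle's theorem, the element has at most $n_r$ zeros there. So Lemma \ref{lem.count} gives an interval $I\subset[1,2]$ of length $h\asymp1/N$ on which
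\[
e(z):=\rho^{-q}(f-g)(\phi(\rho z))=z^q-\sum_{i=0}^rA_i\rho^{n_i-q}y_i(z),\qquad|A_i|\lesssim N\ \text{ for }i\geq1 .
\]
The bound on $A_i$ holds because $(A_i)_{i\geq1}$ is a fixed linear function of the gradient of the affine piece.

Let $P_\rho$ be the monic differential operator of order $k$ on $[1,2]$ that annihilates $y_0,\dots,y_{k-1}$. By \eqref{eq.blowup}, its coefficients converge with all derivatives to those of
\[
P_0=z^{-k}\prod_{i<k}\Big(z\frac{d}{dz}-n_i\Big).
\]
Since $q$ differs from every $n_i$, we have $|P_0z^q|\geq2^{-k}$ on $[1,2]$. For $i\geq k$, we have $|A_i|\rho^{n_i-q}\lesssim c_0$. If $c_0$ is small enough, then $|P_\rho e|\geq2^{-k-1}$ on $I$, with constant sign. Let $\varphi\geq0$ be a fixed smooth bump function, translated and dilated to have support inside $I$. Integration by parts gives
\[
h\lesssim\Big|\int\varphi\,P_\rho e\Big|=\Big|\int e\,P_\rho^*\varphi\Big|\lesssim h^{1-k}\|e\|_{L^\infty(I)} .
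\]
Therefore
\[
\|f-g\|_{L^\infty(\mM)}\gtrsim\rho^qh^k\asymp N^{-k-q/(n_k-q)} .
\]
Taking the minimizing $x_0$ and $k$ in \eqref{eq.kappa}, the lower bound on $S_1(\eps,L)$ and the bounds on $L_B^*$ follow as in the proof of Theorem \ref{thm.depth}.
\end{proof}

\end{document}
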